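\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\avs}{\operatorname{avs}}
\newcommand{\com}{\operatorname{com}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\title{Local Representation and Global Proportionality\\ in Sub-committee Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ voters elect several sub-committees, a cohesive group may ask to be represented in each of them and to receive its share of the whole. Aziz and Lee showed that these demands are compatible when each concerns a single representative. We show that they conflict when the overall demand is for proportional average satisfaction, and we measure the conflict. Up to an additive term independent of the number of sub-committees, justified representation (JR) in every sub-committee limits the overall guarantee to a fraction
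$\min_{\lambda>0}(\lambda+e^{-\lambda})(1-e^{-\lambda})/\lambda\approx0.860$
of a group's entitlement. Conversely, every smaller fraction is attainable if the JR threshold $n/k_j$ of a sub-committee with $k_j$ seats is relaxed to $n/(k_j-b)$. Here $b$ depends only on the desired accuracy, and sub-committees with at most $b$ seats are unconstrained. We find the optimal constant, in the same sense, for every multiple of the threshold. Without any relaxation we approach $3/4$ under JR, counting only sub-committees in which the group agrees on a full slate, and $1/2$ under EJR+. The results concern existence rather than efficient computation.
\end{abstract}

\section{Introduction}

An electorate often fills several bodies at once, or fills the same body year after year. Aziz and Lee~\cite{AL} model this as \emph{sub-committee voting} (SCV), in which the candidates are divided into subsets and each subset has its own quota of seats. The model admits two views of fairness. The local, or intra-wise, view asks that every sub-committee be representative on its own. The global, or span-wise, view asks that a group be treated fairly by the committee as a whole, even if it is too small to claim a seat in any one part.

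Aziz and Lee formalise both views using justified representation (JR)~\cite{ABC}. They prove that the resulting axioms, IW-JR and weak-SW-JR, can always be met together. They also show that neither of two natural extensions of Proportional Approval Voting (PAV) meets both, and they propose studying stronger axioms. Their global axiom promises a group one representative, however many sub-committees there are. The question behind their work is whether local representation leaves room for a group's \emph{proportional} share of the whole.

We study this question for average satisfaction~\cite{SEL}, the measure underlying the proportionality degree~\cite{Sko}. In a single committee, PAV gives a cohesive group that deserves $t$ seats an average satisfaction of at least $t-1$~\cite{AEH}. Applying PAV to each sub-committee can incur this loss every time. With one seat per sub-committee, for example, a permanent minority receives nothing. One might hope to coordinate the sub-committees so that the losses cancel. We show that local JR makes this impossible, but that most of the loss can be avoided.

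Global guarantees alone have been studied for sequences of single-winner decisions~\cite{CGP,PETW} and under general feasibility constraints~\cite{MPS}. The closest work on combining two levels concerns lotteries that are fair both ex post and ex ante. Ex-post representation is compatible with ex-ante axioms about the candidates approved by \emph{some} member of a group~\cite{ALSVW,SV}, but these axioms are not guarantees on the group's average satisfaction. Jin et al.\ (2026), whose result is reported in~\cite{ABS,PVY}, show that ex-post JR is incompatible with ex-ante Pareto optimality. Avramidis, de Berg and Schmidt-Kraepelin~\cite{ABS} obtain a tight factor of $2$ for the ex-ante core under ex-post JR, for additive utilities on a generalised single-peaked domain. We allow arbitrary approval ballots.

\paragraph{Contributions}
Our results are organised around the function
\begin{equation}\label{eq:rho}
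\rho(\gamma)=\min_{\lambda>0}\frac{(\lambda+e^{-\lambda})(1-e^{-\lambda}/\gamma)}{\lambda},\qquad\gamma\ge1,
\end{equation}
for which $\rho(1)\approx0.860$ and $\rho(2)\approx0.990$. Every fraction below is understood up to an additive term that depends on the group's share of the electorate and on the largest quota, but not on the number of sub-committees.

First, if every sub-committee satisfies JR with its threshold multiplied by $\gamma$, then no fraction above $\rho(\gamma)$ of a group's entitlement can be guaranteed (Theorem~\ref{thm:upper}). Since $\rho(\gamma)<1$, no constant multiple of the local threshold restores full global proportionality.

Second, and this is our main result, every fraction below $\rho(\gamma)$ can be guaranteed with local threshold $\gamma n/(k_j-b)$ (Theorem~\ref{thm:main}). The constant $b$ depends only on the accuracy, and nothing is required locally when $k_j\le b$. The upper bound holds for every fixed $b$ as well, so the two results match. Thus local JR, in this relaxed sense, costs about $14\%$ of the global entitlement, while doubling the threshold reduces the cost to about $1\%$.

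Third, we consider exact local axioms, for which our bounds do not match. Under IW-JR we approach $3/4$ when a group's entitlement counts only the sub-committees in which it agrees on a full slate. Under EJR+ in every sub-committee we approach $1/2$ without this restriction. For equal quotas, we also show that IW-JR is compatible with the EJR version of weak-SW-JR.

\section{Sub-committee Voting}

An SCV instance consists of the following.
\begin{itemize}
\item A set $N$ of $n$ voters and a set $C$ of candidates, partitioned into $C_1,\dots,C_\ell$.
\item Quotas $1\le k_j\le|C_j|$. We write $k=\sum_jk_j$ and $K=\max_jk_j$.
\item An approval ballot $A_i\subseteq C$ for each voter $i$.
\end{itemize}
A \emph{committee} is a union $W$ of sub-committees $W_j\subseteq C_j$ with $|W_j|=k_j$. For $V\subseteq C$ let $u_i(V)=|V\cap A_i|$, and let $N_c$ be the set of voters who approve $c$. A \emph{group} is a nonempty set $X\subseteq N$. Its \emph{common candidates} are those in $\bigcap_{i\in X}A_i$, and $\com_j(X)$ counts those in $C_j$. The set $V$ \emph{represents} $X$ if $u_i(V)\ge1$ for some $i\in X$. The \emph{average satisfaction} of $X$ is
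\[
\avs(X,V)=\frac1{|X|}\sum_{i\in X}u_i(V).
\]
We write $a_+=\max\{a,0\}$.

\section{Local and Global Representation}

We begin with the local axiom and its relaxations.

\begin{definition}[$(\gamma,b)$-IW-JR]
Let $\gamma\ge1$ and let $b\ge0$ be an integer. A committee satisfies \emph{$(\gamma,b)$-IW-JR} if, for each $j$, the sub-committee $W_j$ represents every group $X$ with $(k_j-b)|X|\ge\gamma n$ and $\com_j(X)\ge1$.
\end{definition}

The case $(1,0)$ is the axiom IW-JR of~\cite{AL}. For the global requirement, we credit a group with its share of each sub-committee, to the extent that it agrees on candidates to fill that share.

\begin{definition}[Span-wise ratio]
The \emph{entitlement} of a group $X$ is
\[
e(X)=\sum_{j=1}^\ell\min\Big\{\com_j(X),\frac{k_j|X|}{n}\Big\}.
\]
A rule has \emph{span-wise ratio} $r$ if there is a function $g$ such that, on every instance, its outcome $W$ satisfies $\avs(X,W)\ge r\,e(X)-g(|X|/n,K)$ for every group $X$.
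\end{definition}

The additive term absorbs rounding errors but does not let them accumulate over the sub-committees. Without a local axiom, every ratio below $1$ is attainable, by Lemmas~\ref{lem:many} and~\ref{lem:nash} below.

The entitlement is based on agreement within the group. The next example shows that IW-JR is incompatible with any constant approximation of a global benchmark such as the core, which also protects groups that disagree.

\begin{example}
There are $\ell$ blocks of $\ell$ voters, and every quota is $\ell^2$. The subset $C_j$ contains $\ell^2$ candidates approved by exactly block $j$, and a private candidate for each voter outside that block. IW-JR forces all private candidates to be elected, so every voter has satisfaction $2\ell-1$. Electing only block candidates would give every voter $\ell^2$.
\end{example}

\section{Non-existence of Fully Proportional IW-JR Committees}

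The expression minimised in~\eqref{eq:rho} is positive and continuous. It tends to $1$ as $\lambda\to\infty$, and to $1$ or $\infty$ as $\lambda\to0$. At $\lambda=\gamma$ it equals $1-e^{-2\gamma}/\gamma^2$. Hence the minimum is attained and $0<\rho(\gamma)<1$.

\begin{theorem}\label{thm:upper}
For every $\gamma\ge1$ and $b\ge0$, no rule satisfying $(\gamma,b)$-IW-JR has span-wise ratio greater than $\rho(\gamma)$. This holds even if all candidate subsets are copies of one election and only groups with $\com_j(X)\ge k_j$ for all $j$ are protected.
\end{theorem}

The idea is to use many parties whose supporters overlap almost independently. Any selection of parties then misses a fixed fraction of the voters. Local representation forces us to serve those voters with less popular candidates.

\begin{proof}
Let $\lambda$ attain the minimum in~\eqref{eq:rho}. Put $x^*=1-e^{-\lambda}/\gamma\in(0,1)$ and $\theta=\lambda/x^*$. Then
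\begin{equation}\label{eq:theta}
\rho(\gamma)\,\theta=\lambda+e^{-\lambda}=\theta x^*+\gamma(1-x^*),
\end{equation}
so $\rho(\gamma)<1$ implies $\theta>\gamma$.

Let every quota equal a large integer $\kappa$. All terms $o(1)$ below refer to $\kappa\to\infty$ and are uniform over $\ell$ and over committees. There are $P=\kappa^3$ parties. Let $a=\lfloor\theta\kappa^2\rfloor$, and create one voter for each set of $a$ parties, who supports exactly those parties. Put $Q=\lceil\gamma n/(\kappa-b)\rceil$. Since $n\ge P$, we have $Q\kappa/n=\gamma+o(1)$. Each $C_j$ contains
\begin{itemize}
\item for every party, $\kappa$ candidates approved by exactly its supporters;
\item for every set of $Q$ voters, one candidate approved by exactly that set.
\end{itemize}

Suppose that $W$ satisfies $(\gamma,b)$-IW-JR and that $W_j$ contains $x\kappa$ party candidates. The fraction of voters who approve none of these is at least
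\[
\Big(1-\frac{a}{P-\kappa}\Big)^{x\kappa}=e^{-\theta x}+o(1).
\]
The other winners represent at most $(1-x)\kappa Q$ voters, and fewer than $Q$ voters can remain unrepresented. Therefore
\[
\psi(x):=e^{-\theta x}-\gamma(1-x)\le o(1).
\]
The function $\psi$ is strictly convex, with $\psi(0)\le0$ and $\psi(x^*)=0$. It is thus positive and increasing on $(x^*,1]$, and so $x\le x^*+o(1)$. By~\eqref{eq:theta} and $\theta>\gamma$,
\[
\avs(N,W_j)=\theta x+\gamma(1-x)+o(1)\le\rho(\gamma)\theta+o(1).
\]

All parties have the same number of supporters, and all voters support the same number of parties. So $\avs(N,W)$ is the mean, over the parties, of the average satisfaction of their supporters. The supporters $X$ of some party therefore have
\[
\avs(X,W)\le\ell\,(\rho(\gamma)\theta+o(1)),\qquad e(X)=\ell\kappa a/P=\ell\,(\theta+o(1)).
\]
Given $r>\rho(\gamma)$, fix $\kappa$ sufficiently large and let $\ell\to\infty$. Then $r\,e(X)-\avs(X,W)$ is unbounded, while $|X|/n$ and $K$ stay fixed.
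\end{proof}

\section{From One Sub-committee to Many}

For the positive results we construct a lottery for each sub-committee separately. The following standard potential argument converts these lotteries into one committee.

\begin{lemma}\label{lem:many}
Suppose that a lottery over sub-committees is given for each $j$, and let $\bar u_{ij}$ be voter $i$'s expected satisfaction in lottery $j$. For every $\varepsilon\in(0,1)$, we can choose each $W_j$ from the support of its lottery so that, for all groups $X$,
\[
\avs(X,W)\ge\frac{1-\varepsilon}{|X|}\sum_{i\in X}\sum_{j=1}^\ell\bar u_{ij}-\frac K\varepsilon\ln\frac n{|X|}.
\]
\end{lemma}

\begin{proof}
Put $\beta=\varepsilon/K$. Since $e^{-a}\le1-(1-\varepsilon)a$ for $a\in[0,\varepsilon]$, lottery $j$ satisfies $\E\,e^{-\beta u_i(W_j)}\le e^{-\beta(1-\varepsilon)\bar u_{ij}}$. Hence we can choose $W_1,W_2,\dots$ in turn so that
\[
\Phi_j=\sum_{i\in N}\exp\Big(\beta\sum_{h\le j}\big((1-\varepsilon)\bar u_{ih}-u_i(W_h)\big)\Big)
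\]
never increases. Thus $\Phi_\ell\le\Phi_0=n$. Restrict the sum to $X$, apply Jensen's inequality and take logarithms.
\end{proof}

\paragraph{A single sub-committee}
When constructing a lottery, we drop the index $j$ and consider one candidate set $C$ with quota $\kappa$. Each voter has weight $\mu=\kappa/n$, and we write
\[
s(X)=\mu|X|,\qquad e(X)=\min\{\com(X),s(X)\},\qquad U(X,V)=\mu\sum_{i\in X}u_i(V).
\]
Thus $U(X,V)=s(X)\avs(X,V)$. It suffices to select at most $\kappa$ candidates, since the remaining seats can be filled arbitrarily.

The next lemma is the average fair share property of Nash welfare~\cite{ABM}, adapted to candidates who can be elected only once.

\begin{lemma}\label{lem:nash}
Let $Y\subseteq N$ and $D\subseteq C$. There is a random set $R\subseteq D$ of size at most $\lceil s(Y)\rceil$ such that each $c\in D$ either belongs to $R$ with probability one, or satisfies $\E\,U(X,R)\ge s(X)^2$ for all $X\subseteq Y\cap N_c$.
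\end{lemma}

\begin{proof}
Let $Y'$ be the voters in $Y$ who approve a member of $D$. If there are none, take $R=\emptyset$. Otherwise choose $x\in[0,1]^D$ with $\sum_dx_d\le s(Y)$ to maximise $\sum_{i\in Y'}\ln v_i$, where $v_i=\sum_{d\in D\cap A_i}x_d$. Put $g_d=\mu\sum_{i\in Y'\cap N_d}1/v_i$, so that $\sum_dx_dg_d=s(Y')\le s(Y)$.

Suppose that $x_c<1$ and $g_c>1$. By optimality $\sum_dx_d=s(Y)$, so some $d$ with $x_d>0$ has $g_d\le1$. Moving mass from $d$ to $c$ improves the objective, a contradiction. Hence $x_c<1$ implies $g_c\le1$, and Cauchy--Schwarz gives $\mu\sum_{i\in X}v_i\ge s(X)^2$ for $X\subseteq Y\cap N_c$.

Finally, round $x$ by systematic sampling: place half-open intervals of lengths $x_d$ end to end, and select those that meet a uniformly shifted copy of the integers. This preserves the marginals and selects at most $\lceil s(Y)\rceil$ candidates.
\end{proof}

We now include the local requirement. Fix $\gamma\ge1$ and a family $\G$ of groups, each of weight at least $\gamma$ and each with a common candidate. A set is \emph{admissible} if it has at most $\kappa$ members and represents every group in $\G$. As in the construction of stable lotteries~\cite{CJMW}, we use the minimax theorem, in the following form.

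\begin{quote}
(M) Let targets $a_X$ be given for some groups $X$. Suppose that for all weights $z_X\ge0$, not all zero, some admissible $W$ has $\sum_Xz_XU(X,W)\ge\sum_Xz_Xa_X$. Then some lottery over admissible sets has $\E\,U(X,W)\ge a_X$ for all these groups.
\end{quote}

Let $\nu(V)$ be the largest number of pairwise disjoint groups in $\G$ that $V$ does not represent. Adding a candidate cannot increase $\nu$, so \emph{it increases $|V|+\nu(V)$ by at most one}. This will let us stop a growing set exactly when its completion uses up the quota. To evaluate the completion, define for $\eta\in\mathbb R_{\ge0}^N$
\begin{equation}\label{eq:F}
F_\eta(V)=\mu\sum_{i\in N}\Big(\eta_iu_i(V)+1-(1/\gamma-\eta_i)_+\,\mathbf 1[u_i(V)=0]\Big).
\end{equation}
Every summand is nonnegative. Voter $i$'s first approved candidate increases her summand by $\max\{\eta_i,1/\gamma\}$, and each further one increases it by $\eta_i$. Thus $F_\eta$ is monotone and submodular. Both its values and its marginal gains are nondecreasing in $\eta$.

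\begin{lemma}\label{lem:complete}
If $|V|+\nu(V)\le\kappa$, then $V$ is contained in an admissible set $W$. If $|V|+\nu(V)=\kappa$, then $W$ can be chosen so that, for every $\eta\ge0$,
\[
\mu\sum_{i\in N}\eta_iu_i(W)\ge F_\eta(V)-|V|.
\]
\end{lemma}

\begin{proof}
Take $\nu(V)$ disjoint unrepresented groups in $\G$, let $L$ be their union, and add a common candidate for each. Every group in $\G$ that $V$ does not represent meets $L$, so the resulting set $W$ is admissible. Each voter in $L$ has $u_i(V)=0$ and $u_i(W)\ge1$. Moreover,
\[
\mu\sum_{i\in L}\eta_i\ge\frac{s(L)}\gamma-\mu\sum_{i\in L}(1/\gamma-\eta_i)_+
\ge\nu(V)-\mu\sum_{i:u_i(V)=0}(1/\gamma-\eta_i)_+.
\]
Add $\mu\sum_i\eta_iu_i(V)$ to both sides and substitute $\nu(V)=\mu n-|V|$.
\end{proof}

\section{A Construction with the Optimal Ratio}

We now match Theorem~\ref{thm:upper}. The main step concerns a single sub-committee.

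\begin{proposition}\label{prop:lottery}
Let $\varepsilon\in(0,1)$ and $b=\lceil6(6/\varepsilon)^5\rceil$. Suppose that $\G$ contains at most $(\kappa-b)_+$ pairwise disjoint groups. Then some lottery over admissible sets satisfies
\[
\E\,\avs(X,W)\ge(1-\varepsilon)\rho(\gamma)\,e(X)\qquad\text{for every group }X.
\]
\end{proposition}

We first outline the argument. Given the weights in (M), we grow a set $V$ until $|V|+\nu(V)=\kappa$, and then complete it. We do not control when this happens, so we arrange for $F_\eta(V)-|V|$ to be large at every possible stopping point. Independent sampling achieves this in expectation, by a Poisson estimate of the kind used in rounding algorithms for PAV~\cite{DMMS,PVY}. To obtain concentration, we select candidates with large marginal gains deterministically, a device familiar from multi-objective submodular maximisation~\cite{CVZ}. The hypothesis on $\G$ ensures that the process runs long enough for concentration to apply.

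\begin{proof}
If $\kappa\le b$, then $\G$ is empty, and Lemma~\ref{lem:nash} with $Y=N$ and $D=C$ suffices. Assume $\kappa>b$. Put $\rho=\rho(\gamma)$, $\delta=\varepsilon/6$ and $m_0=3\delta^{-5}$, so that $b\ge2m_0$. Fix weights $z_X\ge0$, not all zero, on the groups with a common candidate. From now on we consider only groups with $z_X>0$. By (M), it suffices to find an admissible $W$ with
\begin{equation}\label{eq:goal}
\sum_Xz_XU(X,W)\ge(1-\varepsilon)\rho\sum_Xz_Xs(X)e(X).
\end{equation}

\emph{Step 1: a growing fractional committee.}
Each candidate $c$ has a mass $x_c(t)$, starting from zero at time $t=0$. Each group $X$ adds mass at rate $\rho z_Xs(X)^2$ to its first common candidate of mass below one, in a fixed order of the candidates. It stops at the time $t_X$ when all its common candidates have mass one. Let $T=\max_Xt_X$, and for $t\in[0,T]$ define
\[
\zeta_X(t)=z_X\min\{t,t_X\},\qquad
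\eta_i(t)=\sum_{X\ni i}\zeta_X(t),\qquad
\lambda_i(t)=\sum_{c\in A_i}x_c(t).
\]
Write $F_t=F_{\eta(t)}$. The total mass
\begin{equation}\label{eq:mass}
m(t)=\sum_cx_c(t)=\rho\sum_X\zeta_X(t)s(X)^2
\end{equation}
is continuous and strictly increasing on $[0,T]$. Since $\lambda_i\ge\rho\sum_{X\ni i}\zeta_Xs(X)^2$, Cauchy--Schwarz gives $\sqrt{\rho\lambda_i\eta_i}\ge\rho\sum_{X\ni i}\zeta_Xs(X)$. Summing over the voters,
\begin{equation}\label{eq:cs}
\mu\sum_i\sqrt{\rho\,\lambda_i(t)\eta_i(t)}\ge m(t).
\end{equation}

\emph{Step 2: sampling.}
Draw independent uniform thresholds $\omega_c\in(0,1]$, and let $R(t)=\{c:\omega_c\le x_c(t)\}$. Voter $i$ is unrepresented in $R(t)$ with probability at most $e^{-\lambda_i}$. The expectation of her summand in $F_t(R(t))$ is therefore at least
\[
\eta_i\lambda_i+1-(1/\gamma-\eta_i)_+e^{-\lambda_i}.
\]
If $\eta_i\ge1/\gamma$, this is at least $2\sqrt{\eta_i\lambda_i}$. Otherwise it equals
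\[
\eta_i(\lambda_i+e^{-\lambda_i})+(1-e^{-\lambda_i}/\gamma)\ge2\sqrt{\rho\,\eta_i\lambda_i},
\]
by the AM--GM inequality and~\eqref{eq:rho}. Together with~\eqref{eq:cs} and $\rho<1$, this gives
\begin{equation}\label{eq:mean}
\E\,F_t(R(t))\ge2m(t).
\end{equation}

\emph{Step 3: candidates with large gains.}
Grow a deterministic set $B$, initially empty, as follows. At any time $t$, while some $c\notin B$ has $F_t(B\cup\{c\})-F_t(B)\ge1/\delta$, add one such candidate. Let $B(t)$ be the set after all additions up to and including time $t$. Marginal gains do not decrease with time or on passing to a smaller set, so
\begin{equation}\label{eq:boost}
F_t(B')\ge|B'|/\delta\qquad\text{for every }B'\subseteq B(t).
\end{equation}
Put $S(t)=B(t)\cup R(t)$. By submodularity, changing whether one candidate belongs to $R(t)$ changes $F_t(S(t))$ by at most $1/\delta$. The Efron--Stein inequality~\cite[Theorem~3.1]{BLM} bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. It yields
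\[
\operatorname{Var}F_t(S(t))\le\delta^{-2}\sum_cx_c(t)(1-x_c(t))\le\delta^{-2}m(t).
\]
Also, $|R(t)|$ has mean $m(t)$ and variance at most $m(t)$.

For integers $r\ge0$, let $m_r=(1+\delta)^rm_0$, and define $\tau_r$ by $m(\tau_r)=\min\{m_r,m(T)\}$. By~\eqref{eq:mean} and Chebyshev's inequality, each of the two conditions
\begin{equation}\label{eq:grid}
F_{\tau_r}(S(\tau_r))\ge2m(\tau_r)-\delta m_r,\qquad|R(\tau_r)|\le(1+\delta)m_r
\end{equation}
fails with probability at most $\delta^{-4}/m_r$. The total failure probability over all $r$ is at most $2(1+\delta)/(\delta^5m_0)<1$. Fix thresholds for which~\eqref{eq:grid} holds for every $r$.

\emph{Step 4: stopping.}
List the members of $S(T)$ in order of entry, breaking ties arbitrarily. Along the prefixes $V$ of this list, $|V|+\nu(V)$ starts at or below $\kappa-b$ and increases by at most one at each step. If it never equals $\kappa$, Lemma~\ref{lem:complete} gives an admissible set containing $S(T)$. That set contains every common candidate of every group under consideration, and~\eqref{eq:goal} follows.

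Otherwise take a prefix $V$ with $|V|+\nu(V)=\kappa$. Then $|V|\ge b$. Let $t$ be the entry time of its last member, so that $S(t')\subseteq V\subseteq S(t)$ for all $t'<t$. We claim that
\begin{equation}\label{eq:stop}
F_t(V)-|V|\ge(1-\varepsilon)m(t)\qquad\text{and}\qquad F_t(V)-|V|>0.
\end{equation}
Put $B'=V\setminus R(t)$. By~\eqref{eq:boost} and monotonicity, $|B'|\le\delta F_t(V)$.

If $m(t)\le m_0$, then $|R(t)|\le\frac76m_0$, so $|B'|\ge\frac56m_0$. Therefore
\[
F_t(V)-|V|\ge(1/\delta-1)|B'|-|R(t)|\ge3m_0,
\]
which proves the claim in this case. Otherwise $m_r<m(t)\le m_{r+1}$ for some $r$, and $\tau_r<t\le\tau_{r+1}$. By~\eqref{eq:grid}, $F_t(V)\ge(2-\delta)m_r$ and $|R(t)|\le(1+\delta)^2m_r$. Hence
\begin{align*}
F_t(V)-|V|&\ge(1-\delta)F_t(V)-|R(t)|\\
&\ge\big((1-\delta)(2-\delta)-(1+\delta)^2\big)m_r
=(1-5\delta)m_r\ge(1-6\delta)m(t).
\end{align*}
This proves~\eqref{eq:stop}.

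\emph{Step 5: completion.}
Complete $V$ to an admissible set $W$ by Lemma~\ref{lem:complete}. By~\eqref{eq:stop}, \eqref{eq:mass} and $s(X)\ge e(X)$,
\begin{equation}\label{eq:last}
\sum_X\zeta_X(t)U(X,W)=\mu\sum_i\eta_i(t)u_i(W)\ge(1-\varepsilon)\rho\sum_X\zeta_X(t)s(X)e(X).
\end{equation}
The left side is positive by~\eqref{eq:stop}, so $t>0$. If $\zeta_X(t)<tz_X$, then $t_X<t$. In that case $V$ contains all common candidates of $X$, so $U(X,W)\ge s(X)e(X)$. We may therefore replace every $\zeta_X(t)$ by $tz_X$ in the inequality between the outer terms of~\eqref{eq:last}. Dividing by $t$ gives~\eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\gamma\ge1$, $\varepsilon\in(0,1)$ and $b=\lceil6(6/\varepsilon)^5\rceil$. Every SCV instance has a committee $W$ that satisfies $(\gamma,b)$-IW-JR and, for every group $X$,
\[
\avs(X,W)\ge(1-\varepsilon)^2\rho(\gamma)\,e(X)-\frac K\varepsilon\ln\frac n{|X|}.
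\]
Consequently, the supremum of the span-wise ratios of rules that satisfy $(\gamma,b)$-IW-JR for some fixed $b$ is exactly $\rho(\gamma)$.
\end{theorem}

\begin{proof}
For each $j$, let $\G$ consist of the groups that the axiom requires $W_j$ to represent. Each has weight at least $\gamma$, and at most $(k_j-b)_+$ of them are pairwise disjoint. Apply Proposition~\ref{prop:lottery} to each $j$, and then Lemma~\ref{lem:many}. The last statement follows with Theorem~\ref{thm:upper}.
\end{proof}

The relaxation by $b$ is used only to bound the number of disjoint groups. The same guarantee therefore holds with $(\gamma,0)$-IW-JR on any instance where, for every $j$, at most $(k_j-b)_+$ of the groups protected by that axiom are pairwise disjoint. For $\gamma>1$ this is automatic once all quotas are at least $\gamma b/(\gamma-1)$.

\section{Exact Intra-wise Axioms}

We now return to exact axioms and arbitrary quotas, so $\gamma=1$ throughout this section. Say that $X$ \emph{agrees on a full slate} in $C_j$ if $\com_j(X)\ge k_j$. Let $e^\circ(X)$ be the sum of $k_j|X|/n$ over those $j$. The upper bound $\rho(1)$ of Theorem~\ref{thm:upper} applies to $e^\circ$ as well. For a lower bound we replace sampling by a deterministic bidding process, which needs no concentration.

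\begin{proposition}\label{prop:exact}
For every $\varepsilon\in(0,1)$, every SCV instance has an IW-JR committee $W$ with
$\avs(X,W)\ge\frac34(1-\varepsilon)e^\circ(X)-\frac K\varepsilon\ln\frac n{|X|}$ for every group $X$.
\end{proposition}

\begin{proof}
Consider one sub-committee, and let $\G$ contain all groups of weight at least one with a common candidate. Fix weights $z_X\ge0$, not all zero, on the groups with $\com(X)\ge\kappa$, and put $Z=\sum_Xz_Xs(X)^2$. By (M) and Lemma~\ref{lem:many}, it suffices to find an admissible $W$ with $\sum_Xz_XU(X,W)\ge\frac34Z$. (If there are no such groups, any admissible set will do.) Define
\[
y_i=\sum_{X\ni i}z_X,\qquad
\sigma_i=\Big(\frac1{y_i}\sum_{X\ni i}z_Xs(X)^2\Big)^{1/2},\qquad
h_i=\Big(\frac2{\sigma_i}-\frac4{3\sigma_i^2}\Big)_+,
\]
with $\sigma_i=h_i=0$ if $y_i=0$. Then $h_i\le\frac34$, and Cauchy--Schwarz gives $\mu\sum_i\sigma_iy_i\ge Z$.

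Start with $V=\emptyset$, raise $t$ from zero, and put $\eta_i=ty_i$. Voter $i$ bids $\varphi_i=\max\{h_i,\eta_i\}$ if $u_i(V)=0$, and $\varphi_i=\eta_i$ otherwise. Whenever some $c\notin V$ has $\mu\sum_{i\in N_c}\varphi_i\ge1$, add one such candidate and update the bids. Stop at the first nonempty $V$ with $|V|+\nu(V)=\kappa$.

The process does stop. The first candidate has a supporter, so $|V|+\nu(V)\le\kappa$ after it is added. Further candidates keep arriving while $|V|<\kappa$, because a group with $z_X>0$ has a common candidate outside $V$. The stopping time $t$ is positive: each addition at time zero newly represents weight at least $\frac43$, which gives $|V|+\nu(V)\le\kappa-|V|/3$.

Let $V^-$ be the set just before the additions at time $t$, and evaluate the bids at $V^-$ and $t$. By continuity, $\mu\sum_{i\in N_c}\varphi_i\le1$ for every $c\notin V^-$. Since $|V^-|<\kappa$, this implies $\mu\sum_{i\in X}\varphi_i\le1$ whenever $z_X>0$. Multiplying by $tz_Xs(X)^2$ and summing gives $\mu\sum_i\sigma_i^2\eta_i\varphi_i\le tZ$.

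Let $\pi_i$ be the sum of voter $i$'s bids for the members of $V^-\cap A_i$ at the times they were added, so that $|V^-|\le\mu\sum_i\pi_i$. Let $f_i$ be her summand in~\eqref{eq:F} for $V^-$. Then
\begin{equation}\label{eq:bids}
F_\eta(V^-)-|V^-|+\tfrac34tZ\ge\mu\sum_i\big(f_i-\pi_i+\tfrac34\sigma_i^2\eta_i\varphi_i\big).
\end{equation}
We show that each term on the right is at least $\frac32\sigma_i\eta_i$, omitting the index $i$.
\begin{itemize}
\item If $u=0$ and $\eta\ge1$, or if $u\ge1$ and $\eta\ge h$, then $f-\pi\ge1$ and $\varphi=\eta$. The term is at least $1+\frac34\sigma^2\eta^2\ge\sqrt3\,\sigma\eta$.
\item If $u=0$ and $\eta<1$, the term is at least $\eta(1+\frac34\sigma^2h)\ge\frac32\sigma\eta$.
\item If $u\ge1$ and $\eta<h$, then $f-\pi\ge1+\eta-h$ and $\frac34\sigma^2h=\frac32\sigma-1$. The term exceeds $\frac32\sigma\eta$ by at least
\[
1-h+\tfrac34\sigma^2\eta(\eta-h)\ge1-h-\tfrac3{16}\sigma^2h^2=\Big(\frac1\sigma-\frac12\Big)^2\ge0.
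\]
\end{itemize}
Thus~\eqref{eq:bids} gives $F_\eta(V^-)-|V^-|\ge\frac34tZ$. Each addition at time $t$ increases $F_\eta$ by at least its weighted total bid, and hence by at least one. So the same bound holds for $V$. Lemma~\ref{lem:complete} now gives $t\sum_Xz_XU(X,W)\ge\frac34tZ$.
\end{proof}

A constant ratio survives under a much stronger local axiom. A sub-committee $W_j$ satisfies \emph{EJR+}~\cite{BP} if, for every integer $t\ge1$, every group of at least $tn/k_j$ voters with a common candidate in $C_j\setminus W_j$ has a member $i$ with $u_i(W_j)\ge t$.

\begin{proposition}\label{prop:ejr}
For every $\varepsilon\in(0,1)$, every SCV instance has a committee $W$ whose sub-committees all satisfy EJR+, with
$\avs(X,W)\ge\frac12(1-\varepsilon)e(X)-\frac K\varepsilon\ln\frac n{|X|}$ for every group $X$.
\end{proposition}

\begin{proof}
Consider one sub-committee, and write $H(u)=\sum_{r=1}^u1/r$. Let $B\subseteq C$ be an inclusion-maximal maximiser of $\mu\sum_iH(u_i(B))-|B|$. Then
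\begin{equation}\label{eq:pav}
\mu\sum_{i\in N_c}\frac1{u_i(B)+1}<1\quad(c\notin B),\qquad
\mu\sum_{i\in N_c}\frac1{u_i(B)}\ge1\quad(c\in B).
\end{equation}
The first inequality implies EJR+ for every sub-committee containing $B$. Let $Y$ be the voters unrepresented by $B$. Summing the second inequality over $B$ gives $|B|\le\kappa-s(Y)$. Hence $|B\cup R|\le\kappa$, where $R$ comes from Lemma~\ref{lem:nash} with $D=C\setminus B$.

If all common candidates of $X$ belong to $B\cup R$ with probability one, then $X$ receives at least $e(X)$. Otherwise fix one that does not, and put $a=s(X\setminus Y)$ and $d=s(X\cap Y)$. By~\eqref{eq:pav}, $d<1$ and $\mu\sum_{i\in X\setminus Y}1/(u_i(B)+1)<1-d$. Cauchy--Schwarz and Lemma~\ref{lem:nash} give
\[
\E\,U(X,B\cup R)\ge\max\Big\{a,\frac{a^2}{1-d}-a\Big\}+d^2.
\]
Subtracting $(a+d)^2/2$ from the two alternatives gives, respectively,
\[
a\Big(1-d-\frac a2\Big)+\frac{d^2}2
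\qquad\text{and}\qquad
a(1+d)\Big(\frac a{2(1-d)}-1\Big)+\frac{d^2}2.
\]
The first is nonnegative if $a\le2(1-d)$, and the second otherwise. Thus $\E\,\avs(X,B\cup R)\ge s(X)/2$. Apply Lemma~\ref{lem:many}.
\end{proof}

Finally, the conflict in Theorem~\ref{thm:upper} depends on measuring the satisfaction of the whole group. For an integer $t\ge1$, call $X$ \emph{$t$-cohesive} if $|X|\ge tn/k$ and $\com_j(X)\ge\min\{t,k_j\}$ for all $j$. A committee satisfies \emph{weak-SW-EJR} if every $t$-cohesive group has a member with satisfaction at least $t$. The case $t=1$ is weak-SW-JR. The next proof combines the greedy procedures of~\cite{PPS} and~\cite{BP}.

\begin{proposition}\label{prop:equal}
If all quotas are equal, then some committee satisfies both IW-JR and weak-SW-EJR.
\end{proposition}

\begin{proof}
Let the common quota be $\kappa$, so that $k=\ell\kappa$. Perform the following steps and then fill any remaining seats.
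\begin{enumerate}
\item While the remaining voters contain a $t$-cohesive group with $t\ge\ell$, record one with the largest $t$ and remove its members. Elect a common candidate of each recorded group in every sub-committee.
\item While a group violates IW-JR in some sub-committee, elect one of its common candidates there.
\item For each group recorded with value $t$, add common candidates until at least $t$ are elected.
\item For $t=\ell-1,\dots,1$: while some $t$-cohesive group of remaining voters has all satisfactions below $t$, add one of its common candidates.
\end{enumerate}
In each sub-committee, the groups served in Steps 1 and 2 are disjoint and have at least $n/\kappa$ members. These steps therefore respect the quotas.

Split the unit cost of each seat equally within the group it serves. Members of recorded groups pay at most $k/n$ each. Any other voter makes at most $\ell$ payments in Step 2, each at most $k/(\ell n)$. If her last payment is at value $t$ in Step 4, she has made at most $t$ payments altogether, each at most $k/(tn)$. So nobody pays more than $k/n$, even counting a pending addition. Whenever Step 3 or 4 calls for an addition, some sub-committee therefore has a free seat. It contains fewer than $\min\{t,\kappa\}$ common candidates of the group, so the addition is possible there.

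Step 2 ensures IW-JR. If a $t$-cohesive group meets a recorded group, the first one it meets was recorded with value at least $t$, and Step 3 satisfies a shared member. Otherwise $t<\ell$, and Step 4 applies.
\end{proof}

\section{Discussion}

Local representation has an unavoidable cost in global average satisfaction. Once the local threshold is relaxed by a constant number of seats, that cost is given by $\rho(\gamma)$. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Requirement in each sub-committee & Entitlement & Supremum of span-wise ratios\\
\midrule
$(\gamma,b)$-IW-JR for some fixed $b$ & $e$ or $e^\circ$ & $\rho(\gamma)$\\
IW-JR & $e^\circ$ & in $[3/4,\rho(1)]$\\
IW-JR or EJR+ & $e$ & in $[1/2,\rho(1)]$\\
\bottomrule
\end{tabular}
\caption{Global guarantees under local axioms. Here $\rho(1)\approx0.860$ and $\rho(2)\approx0.990$.}
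\label{tab}
\end{table}

The guarantees in the table also hold when the sub-committees are elected one after another, provided that $K$ is known in advance. Each lottery uses only the ballots for its own sub-committee, and Lemma~\ref{lem:many} makes its choices in order. In the first row, knowledge of future ballots therefore does not improve the optimal constant.

We have not shown that $\rho(1)$ can be approached with $b=0$ on all instances, and we do not know whether local EJR+ costs more than local JR. Our constructions use exponentially many group weights, so efficient computation is a further question. It also remains open whether Proposition~\ref{prop:equal} extends to unequal quotas, or to EJR in each sub-committee.

\end{document}
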